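# THE GALOIS GROUP OF THE MAXIMUM LIKELIHOOD ESTIMATE OF STOCHASTICALLY ORDERED DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Suppose that samples from $k$ populations are classified into $m$ ordered categories. Let $a_{ij}>0$ be the count and $p_{ij}$ the probability of category $j$ in population $i$, and put $F_i(j)=p_{i1}+\cdots+p_{ij}$. If the populations are stochastically ordered according to a partial ordering "$\preceq$", the maximum likelihood problem is

$$
\begin{aligned}
&\text{Maximize} && \sum_{i,j}a_{ij}\log p_{ij}\\
&\text{Subject to} && F_i(m)=1,\qquad F_i(j)\ge F_{i'}(j)\ \text{ for all } j \text{ when } i\preceq i'.
\end{aligned}\tag{1.1}
$$

We call its unique solution $\hat p$ the estimate. The *simple ordering* is $1\preceq2\preceq\cdots\preceq k$. In a *tree ordering*, one control precedes a number of mutually incomparable treatments.

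Brunk, Franck, Hanson and Hogg (1966) solved the problem for two populations. Barlow and Brunk (1970) recognized that case as a dual isotonic regression problem, so that a min-max of ratios of counts gives the answer. For three or more populations the estimate is computed by iteration [cf. Feltz and Dykstra (1985), Dykstra and Feltz (1989)] or replaced by a simpler one [El Barmi and Mukerjee (2005)]. We know of no earlier proof that a formula cannot exist.

The constraints active at $\hat p$ define a graph. We prove, for every partial ordering and every possible set of active constraints, that the Galois group of the estimate as a function of the counts is a product of full symmetric groups, one for each 3-connected component of that graph. For tables of positive integers we obtain the following.

* Under the simple ordering, with $k,m\ge2$, the estimate is always rational if and only if $(k-2)(m-2)=0$. It is always expressible by radicals if and only if $(k-2)(m-2)\le2$.
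* Under the same ordering, its largest algebraic degree lies between $2^{(k-2)(m-2)/4}$ and $2^{(k-2)(m-2)}$.
* Under tree orderings, with $k$ and $m$ unrestricted, the fields generated by estimates are exactly the totally real number fields.

The number of solutions of the likelihood equations of a linear model is known [Varchenko (1995)]. For graphs, Abrams and Kenyon (2017) studied these equations as a problem about harmonic functions with prescribed energies. They showed that rational data give totally real solutions and considered which fields occur. Galois groups of particular likelihood equations appear in Geiger, Meek and Sturmfels (2006) and Huh and Sturmfels (2014). Duarte, Marigliano and Sturmfels (2021) characterize the discrete models with rational estimates.

Section 2 formulates a pair of dual problems on a graph and collects the known results we use. Their Galois group is determined in Section 3. Section 4 treats radicals and number fields, and Section 5 returns to (1.1).

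## 2. PROPERTIES OF THE NETWORK PROBLEM AND ITS DUAL

Let $G=(V,E)$ be a connected graph, possibly with parallel edges. It is *nonseparable* if it has at least two edges and every two edges lie on a cycle. It is *3-connected* if it is simple, has at least four vertices, and stays connected when any two are removed. In that case the deletion $G\setminus f$ and the contraction $G/f$ of any edge $f$ are nonseparable.

Let $G$ be nonseparable and direct its edges arbitrarily. A potential $h:V\to\mathbb C$ defines the *tension* $x_e=h(\text{head of }e)-h(\text{tail of }e)$. The tensions form a subspace $L$ of $\mathbb C^E$. Its annihilator $L^\perp$ under $\sum x_ey_e$ is the space of *flows*. Given $u$ in $U=\{u\in\mathbb C^E:\sum u_e=0\}$, consider the equations

$$
x_ey_e=u_e\quad(e\in E),\qquad x\in L,\quad y\in L^\perp. \tag{2.1}
$$

We identify the solutions $(x,y)$ and $(\lambda x,y/\lambda)$.

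Choose a root edge $g$, directed from $s$ to $t$. Call $u$ *$g$-positive* if $u_e>0$ for every $e\ne g$. With $x_g=1$, equations (2.1) are then the stationarity conditions of the problem

$$
\text{(I)}\qquad\text{Maximize }\sum_{e\ne g}u_e\log|x_e|\qquad\text{Subject to } x\in L,\ x_g=1
$$

and of its dual

$$
\text{(II)}\qquad\text{Maximize }\sum_{e\ne g}u_e\log|y_e|\qquad\text{Subject to } y\in L^\perp,\ y_g=u_g,
$$

where the variables are real and have prescribed signs.

**Definition:**

An orientation of $G$ is *bipolar* if it is acyclic, $s$ is its only source and $t$ is its only sink.

**Theorem 2.1:**

The number $\beta(G)$ of bipolar orientations is positive and independent of the root. If $G\setminus f$ and $G/f$ are nonseparable, then

$$
\beta(G)=\beta(G\setminus f)+\beta(G/f). \tag{2.2}
$$

If $u$ is $g$-positive, (2.1) has exactly $\beta(G)$ complex solutions. With $x_g=1$ they are all real, and directing edges toward higher potential gives each bipolar orientation once.

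The number $\beta$ is the invariant of Crapo (1967). Greene and Zaslavsky (1983) identify bipolar orientations with the bounded regions of (I). The statement about solutions is due to Varchenko (1995); see also Abrams and Kenyon (2017).

**Theorem 2.2:** [Tutte (1961)]

A 3-connected graph which is not a wheel has an edge whose deletion or contraction is 3-connected.

**Theorem 2.3:** [Denham, Schulze and Walther (2021), Main Theorem]

If $G$ is 3-connected, the set of $c\in\mathbb C^E$ for which the quadratic form $Q_c(\xi)=\sum c_e\xi_e^2$ on $L$ has corank at least two is an irreducible variety.

**Monodromy**

Write $xy$ for the coordinatewise product, and put

$$
X_G=\{([x],[y])\in\mathbb P(L)\times\mathbb P(L^\perp):xy\ne0\},\qquad \pi([x],[y])=[xy]\in\mathbb P(U).
$$

The fibers of $\pi$ are the solution sets of (2.1). Both $X_G$ and $\mathbb P(U)$ are smooth and irreducible of dimension $|E|-2$. Since the $g$-positive vectors are Zariski dense, $\pi$ has degree $\beta=\beta(G)$.

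We use the following standard facts about such maps [cf. Harris (1979)]. A point is *ramified* if $d\pi$ is singular there. An isolated point of a fiber has a multiplicity, namely the local degree of $\pi$. The multiplicity is 1 exactly when the point is unramified. If it is 2, then $\ker d\pi$ has dimension one.

(2.3) The multiplicities of the isolated points over $u$ add up to at most $\beta$. If they add up to $\beta$, the fiber has no other points. The preimage of a small ball about $u$ is then a disjoint union of connected neighborhoods of these points, each a branched cover of the ball with degree equal to the multiplicity.

(2.4) Call $u$ *regular* if its fiber has $\beta$ isolated points. The regular points form an open set, which contains a dense Zariski open set and all $g$-positive points. Over it, $\pi$ is an unramified covering. Its monodromy group $\Gamma(G)$ is transitive, and is the Galois group of (2.1) over $\mathbb C(u)$.

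(2.5) Call a ramified point a *simple fold* if its fiber has exactly $\beta-1$ points. By (2.3), its multiplicity is 2 and all nearby ramified points are simple folds. Some loop in a small ball about its image exchanges the two sheets which meet there and fixes all the others.

## 3. THE GALOIS GROUP OF THE NETWORK PROBLEM

A *separation* of a nonseparable graph is a partition $(A,B)$ of its edges, with $|A|,|B|\ge2$, such that the two subgraphs have exactly two vertices in common. Adding a new edge between these vertices to each subgraph gives smaller nonseparable graphs $G_A$ and $G_B$.

A nonseparable graph with at least four edges has a separation unless it is 3-connected. Repeated splitting therefore ends with 3-connected graphs and graphs with at most three edges. The former are the *3-connected components* of $G$. The latter have $\beta=1$.

**Theorem 3.1:**

Let $G$ be nonseparable, with 3-connected components $N_1,\dots,N_r$. Then $\beta(G)=\prod\beta(N_i)$, and the Galois group of (2.1), over either $\mathbb Q(u)$ or $\mathbb C(u)$, is the product of symmetric groups

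$$
S_{\beta(N_1)}\times\cdots\times S_{\beta(N_r)}. \tag{3.1}
$$

The proof is an induction in which one weight $u_f$ is set equal to zero. Cachazo, He and Yuan (2014) use limits of this kind to count solutions, and Vakil (2006) builds Galois groups from degenerations in Schubert calculus. The difficulty here is to show that $G\setminus f$ and $G/f$ do not branch over the same data. We settle this by locating the points where the branch locus touches the boundary of the positive orthant. For other properties of that locus, see Kayser, Kretschmer and Telen (2025).

**Lemma 3.2:**

If $(A,B)$ is a separation of $G$, then $\beta(G)=\beta(G_A)\beta(G_B)$ and $\Gamma(G)=\Gamma(G_A)\times\Gamma(G_B)$. There are nonzero polynomials $P(u_A)$ and $P'(u_B)$ such that $u$ is regular whenever $P(u_A)P'(u_B)\ne0$.

**Proof:**

Suppose that $\sigma=\sum_{e\in A}u_e\ne0$. Given a solution on $G$, assign to the new edge of $G_A$ the potential difference between its ends and the flow which balances $y$ on $A$. By orthogonality their product is $-\sigma$. This gives a solution on $G_A$ for the data $(u_A,-\sigma)$, and likewise one on $G_B$ for $(u_B,\sigma)$.

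Conversely, scale two such solutions so that both new edges have tension 1. Their flows are $-\sigma$ and $\sigma$, and cancel when the graphs are joined. Thus the fiber for $G$ is the product of the other two fibers. On the chart $\sigma=1$ the vectors $u_A$ and $u_B$ vary independently, so the covering is a product of coverings. All the assertions follow. ||

**Deletion and Contraction**

Let $G$ be 3-connected, and let $H_f$ be the hyperplane $u_f=0$ in $\mathbb P(U)$. It is the data space of both $G\setminus f$ and $G/f$. Dropping the coordinate $f$ identifies

$$
\{y_f=0\}=X_{G\setminus f},\qquad \{x_f=0\}=X_{G/f}.
$$

A fiber over $H_f$ is therefore the union of two *parts*, one from each of these graphs. Let $Z_f$ be the closure of $\pi\{x_f=y_f=0\}$. It is irreducible and has dimension at most $|E|-4$, so it is a proper subset of $H_f$.

**Lemma 3.3:**

Let $u\in H_f$ be regular for both $G\setminus f$ and $G/f$. Then each point common to the two parts has multiplicity 2 for $G$, each other point has multiplicity 1, and the multiplicities add up to $\beta(G)$. In particular, $u$ is regular for $G$ if the parts are disjoint.

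**Proof:**

At a common point, $x_fy_f$ vanishes together with its differential, so the point is ramified. The multiplicities therefore add up to at least $\beta(G\setminus f)+\beta(G/f)$. By (2.2) and (2.3), equality holds throughout. ||

Thus a general point of $H_f$ is regular for $G$. Loops through such points give a subgroup $\Gamma_f$ of $\Gamma(G)$. It preserves the two parts and induces $\Gamma(G\setminus f)$ and $\Gamma(G/f)$ on them.

The next lemma says that any edge can be balanced, as in a Wheatstone bridge.

**Lemma 3.4:**

Let $G$ be 3-connected, let $e=vw$ be an edge, and let $b$ be a vertex other than $v$ and $w$. There are an edge $g$ at $b$ and a real point $z=(x,y)$ of $X_G$ such that

$$
x_e=y_e=0,\qquad x_{e'}y_{e'}>0\quad\text{for all } e'\ne e,g.
$$

**Proof:**

Call a partition $(S,T)$ of $V\setminus\{v,w\}$ admissible if each part induces a connected subgraph and contains a neighbor of $v$ and a neighbor of $w$. Such a partition exists. Indeed, $G\setminus e$ contains two paths from $v$ to $w$ with disjoint nonempty interiors, and these interiors can be enlarged to a partition because $G-\{v,w\}$ is connected. Choose an admissible partition with $b\in S$ and $S$ minimal.

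We claim that $b$ has a neighbor in $T$. Suppose not. Call a path *inner* if it starts at $b$ and all its vertices, except possibly the last, lie in $S$. Let $M_v$ be the set of vertices which have a neighbor in $T$ and lie on every inner path to $v$. Define $M_w$ likewise. Then $v\in M_v$ and $w\in M_w$. Moreover, every $r\in S$ with a neighbor in $T$ belongs to $M_v\cup M_w$. Otherwise we could replace $S$ by the component of $b$ in $S-r$ and move the remainder to $T$.

Fix an inner path to $v$, and let $v'$ be its first vertex in $M_v$. Every inner path to a vertex of $M_v$ passes through $v'$, since otherwise we could continue along the fixed path and reach $v$ while avoiding $v'$. Define $w'$ likewise. On any path from $b$ to $T$, the first vertex having a neighbor in $T$ lies in $M_v\cup M_w$ and is reached by an inner path. Hence $\{v',w'\}$ separates $b$ from $T$. This contradiction proves the claim.

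Let $g$ join $s=b$ to a vertex $t\in T$. Unless $S=\{s\}$, contracting $V\setminus S$ to one vertex and discarding loops gives a nonseparable graph, which has a bipolar orientation with root $g$. We can therefore give the vertices of $S$ distinct negative potentials so that every vertex of $S-s$ has a lower neighbor in $S$, and has either a higher neighbor in $S$ or a neighbor outside $S$. Give $T$ positive potentials in the symmetric way, and put $h(v)=h(w)=0$.

The resulting tension $x$ vanishes only on $e$. Direct the edges other than $e$ and $g$ upward. Every vertex except $s$ and $t$ has an incoming and an outgoing edge, so each of these edges lies on a directed path from $s$ to $t$. Close all such paths through $g$, and let $y$ be the sum of the unit flows around the resulting cycles. ||

**The Branch Locus**

Let $R$ be the set of points of $X_G$ at which no product $x_ey_e$ vanishes and $\ker d\pi$ has dimension one. Let $\Delta_G$ be the closure of $\pi(R)$. These sets are constructible, so their classical and Zariski closures agree. Write $1_e$ for a coordinate vector of $\mathbb C^E$.

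**Lemma 3.5:**

Let $G$ be 3-connected.

(i) $R$ is irreducible. Its closure contains every point of multiplicity 2 at which at most one product $x_ey_e$ vanishes.

(ii) $\Delta_G$ is an irreducible hypersurface with no regular points. It contains $\pi(z)$ for every $z$ as in Lemma 3.4.

(iii) For distinct edges $e$ and $e'$, the cone in $U$ over $\Delta_G$ is not invariant under the translations along $1_e-1_{e'}$.

**Proof:**

At a point where no product vanishes, put $c=y/x$. Then $x\in\ker Q_c$. A tangent vector $(\xi,\eta)$ is killed by $d\pi$ when $\xi y+x\eta$ is a multiple of $xy$. After subtracting a multiple of $y$ from $\eta$, this says that $\eta=-c\xi$. Hence

$$
\ker d\pi\cong\{\xi\in L:c\xi\in L^\perp\}/\mathbb Cx=\ker Q_c/\mathbb Cx.
$$

So $R$ is the set of pairs $([c],[x])$, with no zero coordinates, such that $Q_c$ has corank two and $x\in\ker Q_c$. It is an open subset of a $\mathbb P^1$-bundle over an open subset of the projectivized variety of Theorem 2.3. Hence it is irreducible if nonempty.

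Let $z$ be a point of multiplicity 2 as in (i). The ramified points near $z$ form a hypersurface, and all have multiplicity 2. Near $z$, the set where some product vanishes is either empty or equal to $X_{G\setminus f}\cup X_{G/f}$ for one edge $f$. By Lemma 3.3, $\pi$ is unramified at a general point of each of these two irreducible hypersurfaces. Hence $z$ is a limit of points of $R$.

Now let $z$ be as in Lemma 3.4, and put $u=xy$. This vector is $g$-positive for both $G\setminus e$ and $G/e$, so $z$ has multiplicity 2 by Lemma 3.3. Thus $R$ is nonempty and $[u]\in\Delta_G$. Since $\pi$ is finite near $z$, the set $\Delta_G$ is a hypersurface. The regular set is open and misses $\pi(R)$, so it misses $\Delta_G$. This proves (i) and (ii).

For small $\varepsilon>0$, the vector $u+\varepsilon(1_e-1_{e'})$ is $g$-positive for $G$ and therefore regular. This proves (iii). ||

**Proof of Theorem 3.1:**

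The correspondence in Lemma 3.2 is defined over $\mathbb Q$. The group over $\mathbb Q(u)$ is therefore contained in (3.1), and it contains $\Gamma(G)$. By the same lemma, it suffices to treat 3-connected $G$. We prove two statements together by induction on $|E|$.

(A) The simple folds include a dense Zariski open subset of $R$.

(B) $\Gamma(G)$ is the full symmetric group.

For (A) it is enough to find one simple fold at which at most one product vanishes. By (2.5) and Lemma 3.5(i), the simple folds in $R$ then form a constructible subset of an irreducible variety and have nonempty classical interior.

*Step 1.* We prove (A), and find an edge $f$ and a graph $N\in\{G\setminus f,G/f\}$ such that $\Gamma(G)$ contains every transposition of the $N$-part of a general fiber over $H_f$. We denote the other of the two graphs by $N'$.

If $G$ is a wheel, let $f$ be a rim edge and $N=G\setminus f$. This graph has no 3-connected component, so $\beta(N)=1$ and there is no transposition to find. Lemma 3.4, with $e=f$, gives a point common to the two parts of its fiber. It is the only such point, since the $N$-part has one element. It is therefore a simple fold.

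If $G$ is not a wheel, Theorem 2.2 gives $f$ and a 3-connected $N$. When both choices of $N$ are 3-connected, take $N=G\setminus f$. We claim that

$$
\Delta_N\text{ contains a point which is regular for }N'. \tag{3.2}
$$

**Case 1:**

Suppose that $N'$ is not 3-connected. Then it has a separation $(A,B)$. If (3.2) fails, Lemma 3.2 shows that the cone over $\Delta_N$ is an irreducible component of, say, $\{P(u_A)=0\}$. Every such component is invariant under the translations along $1_e-1_{e'}$ for $e,e'\in B$. This contradicts Lemma 3.5(iii) for $N$.

**Case 2:**

Suppose that $N=G\setminus f$ and $N'=G/f$ are both 3-connected. Write $f=vb$, and choose an edge $e$ of $N$ at $v$. Since $G$ is simple, $b$ is not an end of $e$. Lemmas 3.4 and 3.5, applied to $N$, give an edge $g$ at $b$ and a point $u\in\Delta_N$ which vanishes on $e$ and is positive off $e$ and $g$.

This point is $g$-positive, and hence regular, for both $N'\setminus e$ and $N'/e$. By Theorem 2.1, at every solution for $N'\setminus e$ the ends of $g$ carry the strict minimum and the strict maximum of the potential. In $N'$ the edges $e$ and $g$ have a common end, so $x_e\ne0$ at each of these solutions. The two parts of the fiber for $N'$ are thus disjoint, and Lemma 3.3 gives (3.2).

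In both cases the points regular for $N'$ form a nonempty open subset of $\Delta_N$, which is Zariski dense in it. Also $\Delta_N\not\subset Z_f$. Otherwise the two would be equal, by irreducibility and dimension, whereas Lemma 3.4 for $G$ and $f$ gives a point of $Z_f$ which is regular for $N$.

Using (A) for $N$, we can now choose a simple fold $z$ for $N$ whose image has no zero coordinate on the edges of $N$, is regular for $N'$, and lies outside $Z_f$. Its fiber for $G$ has

$$
\beta(N)-1+\beta(N')=\beta(G)-1
$$

points. Since $z$ is ramified for the restriction of $\pi$ to $X_N$, it is ramified for $\pi$. Hence it is a simple fold for $G$, and (A) follows.

Over nearby general points of $H_f$, the two sheets which meet at $z$ belong to the $N$-part. By (2.5), their transposition lies in $\Gamma(G)$. By (B) for $N$, its conjugates under $\Gamma_f$ are all the transpositions of that part.

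*Step 2.* Apply Lemma 3.4 to $G$ with $e=f$, obtaining a point $z'$. By Lemma 3.3 and (2.3), a neighborhood $W$ of $z'$ covers a small ball with two sheets. Over a general point of $H_f$ in the ball, one sheet belongs to the $N$-part and the other to the $N'$-part.

By (A) and Lemma 3.5(i), $W$ contains a simple fold. A loop inside the ball therefore exchanges these two sheets and fixes all others. Since $\Gamma_f$ is transitive on the $N'$-part, every point of that part is exchanged with some point of the $N$-part by a transposition in $\Gamma(G)$. Together with Step 1, this shows that the transpositions in $\Gamma(G)$ connect the whole fiber. They generate the symmetric group, which proves (B). ||

**Remark:**

The theorem does not extend to arbitrary subspaces $L$. Let $L$ consist of the values at $n$ distinct points of the polynomials of degree less than $r$. Up to fixed scale factors, $L^\perp$ is given by the polynomials of degree less than $n-r$. Solving (2.1) then amounts to factoring one polynomial of degree $n-2$. There are $\binom{n-2}{r-1}$ solutions, but the group has order at most $(n-2)!$.

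## 4. APPLICATIONS

**Solution by Radicals**

**Corollary 4.1:**

For a nonseparable graph and indeterminate $u$, equations (2.1) are solvable by radicals if and only if every 3-connected component is a wheel with three, four or five spokes, the triangular prism, or $K_5$ with an edge deleted.

**Proof:**

By Theorem 3.1 we must list the 3-connected graphs with $\beta\le4$. A wheel with $r$ spokes has $\beta=r-1$. By Theorem 2.2, every other 3-connected graph is built from a wheel one edge at a time, and by (2.2) each step increases $\beta$. No step is possible from $K_4$. The graphs one step from the wheel with four spokes are the prism, $K_5$ with an edge deleted, and $K_{3,3}$. They have $\beta=4,4,5$. ||

**The Scattering Equations**

For the complete graph $K_{n-1}$, equations (2.1) are the scattering equations of Cachazo, He and Yuan (2014) for $n$ particles, with one puncture placed at infinity. Since $\beta(K_{n-1})=(n-3)!$, their Galois group for unrestricted generic kinematic data is $S_{(n-3)!}$ for every $n\ge5$.

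**Totally Real Fields**

If $u$ is rational and $g$-positive, every conjugate of a solution is again a solution. By Theorem 2.1, a solution with $x_g=1$ therefore generates a totally real field of degree at most $\beta(G)$ [Abrams and Kenyon (2017)]. We prove a converse.

Consider the complete graph on $\{0,\dots,m\}$ with $s=0$ and $t=m$. For positive weights on the edges other than the root, call the solution with $0=h(0)<\cdots<h(m)=1$ the *increasing solution*.

**Theorem 4.2:**

Let $K\subset\mathbb R$ be a totally real number field. For some $m$, the rational weights whose increasing solution generates $K$ are dense among all positive weights.

The proof combines a star with interlacing boundary values, as in Abrams and Kenyon (2017), with the perturbation of a rigid stressed framework [cf. Roth and Whiteley (1981)].

**Proof:**

For $K=\mathbb Q$ take $m=2$. Otherwise let $d=[K:\mathbb Q]$. A *configuration* is a finite subset of $\mathbb R^d$ which contains $s=(0,\dots,0)$ and $t=(1,\dots,1)$, and on which every coordinate is injective. All $d$ coordinates are potentials of solutions for the same weights if

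$$
\sum_{w\ne v}\frac{u_{vw}}{v_r-w_r}=0\qquad(v\ne s,t;\ r=1,\dots,d). \tag{4.1}
$$

Call the configuration *rigid* if these linear equations in $u$ are independent. Equivalently, the only map $\lambda$ from the configuration to $\mathbb R^d$ which satisfies $\lambda(s)=\lambda(t)=0$ and

$$
\sum_{r=1}^d\frac{\lambda_r(v)-\lambda_r(w)}{v_r-w_r}=0\qquad(v\ne w) \tag{4.2}
$$

is $\lambda=0$.

We first construct a rigid configuration. Take any positive weights $u^0$ on the complete graph with $d+1$ vertices, and let $0=\alpha_0<\cdots<\alpha_d=1$ be the increasing solution. Let $V_0$ consist of the points $v^j=(\alpha_j,\dots,\alpha_j)$, and put $\Omega=\prod_{r}(\alpha_{r-1},\alpha_r)$.

Prescribe $\lambda$ on $V_0$, with $\lambda(s)=\lambda(t)=0$. For $z\in\Omega$, the equations (4.2) for the pairs $(z,v^j)$, $1\le j\le d$, have an invertible Cauchy matrix. They determine $\lambda(z)$, continuously in $z$ and linearly in $\lambda|_{V_0}$.

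Suppose that this extension satisfies (4.2) for all pairs in $V_0\cup\Omega$ which differ in every coordinate. Letting $z'_r\to z_r$ in the equation for $z,z'\in\Omega$ shows that $\lambda_r(z)$ depends only on $z_r$. The $d$ terms of (4.2) then depend on separate variables, so each is constant. Thus $\lambda_r(z)=\gamma_r+\delta_rz_r$ on $\Omega$, with $\sum\delta_r=0$. The equation for $(z,v^j)$ becomes

$$
\sum_r\frac{\gamma_r+\delta_r\alpha_j-\lambda_r(v^j)}{z_r-\alpha_j}=0\qquad(z\in\Omega).
$$

Every numerator must vanish. The cases $j=0$ and $j=d$ give $\gamma=\delta=0$, and so $\lambda|_{V_0}=0$.

The unknown $\lambda|_{V_0}$ lies in a space of finite dimension, so finitely many of these conditions already force it to vanish. Let $W\subset\Omega$ be the set of points they involve, moved slightly so that their coordinates are distinct. Then $V_0\cup W$ is rigid.

Next we supply positive weights. For $z\in W$ define $b_j(z)$ by

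$$
\frac{\prod_{r=1}^d(\zeta-z_r)}{\prod_{j=0}^d(\zeta-\alpha_j)}=\sum_{j=0}^d\frac{b_j(z)}{\zeta-\alpha_j}.
$$

By interlacing, $b_j(z)>0$. Use the weights $u^0$ within $V_0$, the weights $\varepsilon b_j(z)$ between $z$ and $v^j$, and $\varepsilon^2$ within $W$. Divide the equations at the vertices of $W$ by $\varepsilon$.

At $\varepsilon=0$, each coordinate of $V_0\cup W$ solves the resulting system. The Jacobian is block triangular. Its diagonal blocks are the negative definite Hessian of (I) on $V_0$ and nonzero scalars. By the implicit function theorem, a small $\varepsilon>0$ gives positive weights with $d$ solutions forming a configuration near $V_0\cup W$. This configuration is rigid.

Number its points $0,\dots,m$ in the order of the first coordinate. The $d$ solutions, with their orientations fixed, are real analytic functions of the positive weights. They therefore form a rigid configuration for a dense set of weights. Let $u$ be one of these.

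The embeddings of $K$, with the identity first, map $K$ densely into $\mathbb R^d$. Move the points other than $s,t$ slightly, to the images of numbers $\theta_1,\dots,\theta_{m-1}\in K$ with $K=\mathbb Q(\theta_1)$. Because the equations (4.1) are independent, the new equations have a solution near $u$. Their solution space is defined over $\mathbb Q$, since conjugation permutes them. Hence they have a rational solution near $u$. For these weights the increasing solution is $h(j)=\theta_j$. ||

## 5. MAXIMUM LIKELIHOOD ESTIMATION FOR SEVERAL ORDERED POPULATIONS

The constraints of (1.1), with $p\ge0$, define a polytope. A *pattern* is a face $\Phi$ of this polytope which contains a point with all $p_{ij}>0$. A table has pattern $\Phi$ if its estimate lies in the relative interior of $\Phi$.

The graph of a pattern is constructed as follows. Start with $k$ paths, the $i$th having vertices $(i,0),\dots,(i,m)$. The edge from $(i,j-1)$ to $(i,j)$ represents the cell $(i,j)$. Merge all initial vertices into $s$ and all final vertices into $t$. Merge $(i,j)$ with $(i',j)$ whenever the corresponding constraint is an equality throughout $\Phi$. Finally add a root $g$ from $s$ to $t$.

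Every other edge lies on a cycle with $g$, so the graph is nonseparable. The affine hull of $\Phi$ consists of the real tensions with $x_g=1$. Thus the estimate of a table with pattern $\Phi$ solves (2.1), with

$$
x_{ij}=\hat p_{ij},\qquad u_{ij}=a_{ij},\qquad u_g=-\sum a_{ij}.
$$

By the degree and the group of a numerical estimate we mean the degree of $\mathbb Q(\hat p)$ and the Galois group of its normal closure over $\mathbb Q$.

**Theorem 5.1:**

Let $\Phi$ be a pattern for any partial ordering, and let $G$ be its graph.

(i) The tables with pattern $\Phi$ include a nonempty open cone. On this cone $\hat p$ is an algebraic function of the table, with degree $\beta(G)$ and Galois group (3.1).

(ii) Let the $a_{ij}$ be independent Poisson variables with means $nw_iq_j$, where $w_i>0$, $q_j>0$ and $\sum q_j=1$, so that all populations have the same distribution. As $n\to\infty$, there is a probability bounded away from zero that the table is positive, has pattern $\Phi$, and has an estimate of degree $\beta(G)$ and group (3.1). In particular, such integer tables exist.

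**Proof:**

Let $\Psi$ be the normal cone of $\Phi$, and write ri for relative interior. The cone $\Psi$ contains all arrays which are constant along rows, so $\operatorname{ri}\Psi$ contains positive arrays. If $p\in\operatorname{ri}\Phi$ and $y\in\operatorname{ri}\Psi$ is positive, then $p$ is the estimate for the table $a=py$, because the gradient of the log likelihood at $p$ is $y$. Let $C$ be the cone of these tables.

The tangent spaces of $\Phi$ and $\Psi$ are orthogonal complements. If tangent vectors $\xi,\eta$ satisfy $\xi y+p\eta=0$, then $\sum\xi_{ij}^2y_{ij}/p_{ij}=0$, and so $\xi=\eta=0$. Hence $(p,y)\mapsto py$ is a local diffeomorphism on the product of the affine hulls, at every positive point. In particular $C$ is open. The field $\mathbb Q(a,\hat p)=\mathbb Q(p,y)$ is the function field of the variety of solutions of (2.1). Part (i) now follows from Theorem 3.1.

For (ii), put $p^0_{ij}=q_j$ and $y^0_{ij}=w_i$. Then $(p^0,y^0)\in\Phi\times\Psi$. The convex set $\operatorname{ri}\Phi\times\operatorname{ri}\Psi$ contains the tip of an open cone with this vertex. Therefore $C$ contains the tip of an open cone with vertex $p^0y^0$. The central limit theorem gives $\liminf P[a\in C]>0$.

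Choose a primitive element of $\mathbb Q(a,\hat p)$ over $\mathbb Q(a)$ which is a rational linear combination of the $\hat p_{ij}$. We use Hilbert's irreducibility theorem in the following form [Serre (1992), Sections 3.3 and 3.6]. The minimal polynomial of this element remains irreducible, with the same group, at all integer tables outside a thin set. For every $\varepsilon>0$ there is a modulus $M$ such that the thin set meets at most a fraction $\varepsilon$ of the residue classes modulo $M$.

The Poisson table is asymptotically uniform modulo each fixed $M$, so the thin set has probability tending to zero. For an integer table in $C$ outside that set, the specialized element has degree $\beta(G)$. It generates $\mathbb Q(\hat p)$, whose degree is at most $\beta(G)$. ||

**The Simple Ordering**

**Theorem 5.2:**

Consider the simple ordering with $k,m\ge2$, and put $\nu=(k-2)(m-2)$.

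(i) For every table of positive integers the estimate has degree at most $2^\nu$. It is rational if $\nu=0$ and expressible by radicals if $\nu\le2$.

(ii) If $\nu\ge1$, there are an integer $D\ge\max(\nu+1,2^{\nu/4})$ and tables of positive integers whose estimates have degree $D$ and group $S_D$. Under the sampling of Theorem 5.1(ii), such tables have probability bounded away from zero as $n\to\infty$.

(iii) If $\nu\ge3$, then $D\ge5$. The estimates in (ii) then cannot be obtained from the counts by finitely many arithmetic operations, extractions of radicals, and solutions of polynomial equations in one unknown of degree less than $D$.

**Proof:**

Draw the $k$ paths side by side. Only runs of consecutive populations are merged, so the graph of any pattern is planar. The first path bounds a face together with $g$, and so does the last.

In a bipolar orientation, the edges of categories $1$ and $m$ point forward. So do those of populations $1$ and $k$. For suppose that such an edge from $v$ to $w$ were reversed. There would be directed paths from $s$ to $w$ and from $v$ to $t$, disjoint by acyclicity. This is impossible, since $s,v,w,t$ lie in this order on a face. Only the $\nu$ interior cells of the table remain, so $\beta\le2^\nu$. This proves (i).

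For (ii), consider the positions $(i,j)$ with $1\le i<k$ and $1\le j<m$. Take the checkerboard pattern

$$
F_i(j)=F_{i+1}(j)\quad\text{exactly when } i+j \text{ is even}. \tag{5.1}
$$

A small perturbation of $F_i(j)=j/m$ shows that this is a pattern. In its graph, merge the parallel pairs of edges at $s$ and $t$, and suppress the vertices of degree two on the two outer paths. These operations split off graphs with three edges. Call the remaining plane graph $N$.

The vertices of $N$ are $s$, $t$ and the even positions. Its faces are the odd positions, a left face and a right face. An odd position is incident to the even positions adjacent to it in the array, to $s$ if $j=1$, and to $t$ if $j=m-1$. The left face is incident to $s$, $t$ and the even positions with $i=1$. The right face is incident to $s$, $t$ and those with $i=k-1$.

Since $k,m\ge3$, two faces share more than one vertex only in the following cases, up to reflection of the array:

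* two diagonally adjacent odd positions;
* odd positions $(i,1)$ and $(i+2,1)$;
* the left face and an odd position $(1,j)$;
* the left face and the position $(2,1)$, when that position is a face;
* the left face and the right face.

In each case they share exactly one edge and its ends. A separation of a plane graph produces two faces which share two vertices without sharing an edge between them. Hence $N$ is 3-connected. By Theorem 5.1, the group is $S_D$, where $D=\beta(N)$ is the number of bipolar orientations of the graph of (5.1).

To bound $D$, start with all edges of that graph pointing forward. The edge of an interior cell $(i,j)$ shares its tail with one of the cells $(i\pm1,j)$ and its head with the other. Reverse either a single interior cell, or any set of interior cells with both $i$ and $j$ even.

No new source or sink is created, since the cells $(i\pm1,j)$ still point forward. No directed cycle is created either. The categories adjacent to that of a reversed cell point wholly forward, so a cycle would lie within one interior category, and the edges of such a category form a path.

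Single reversals give $D\ge\nu+1$. The other reversals give

$$
D\ge2^{\lfloor(k-1)/2\rfloor\lfloor(m-1)/2\rfloor}\ge2^{\nu/4}.
$$

This proves (ii).

If $\nu\ge4$, then $D\ge5$. If $\nu=3$, there are two interior cells with both indices even, and reversing both gives a fifth orientation. Now consider any tower of fields built by the operations in (iii). Every nonabelian composition factor of the Galois group of its normal closure has order at most $(D-1)!$. If the tower contained $\hat p$, the simple group $A_D$, of order $D!/2$, would be such a factor. This proves (iii). ||

An isotonic regression of rational data with rational weights is rational. For $k,m\ge3$, no finite sequence of isotonic regressions and arithmetic operations can therefore produce every estimate. For example, the table with rows $(1,2,1)$, $(2,1,2)$, $(1,1,1)$ has pattern (5.1). The values $\alpha=\hat F_1(1)=\hat F_2(1)$ and $\gamma=\hat F_2(2)=\hat F_3(2)$ satisfy

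$$
\frac3\alpha+\frac2\gamma=\frac3{1-\alpha}+\frac3{1-\gamma}=12,
$$

and $\alpha=(27-\sqrt{57})/56$.

**Remark:**

The same numbers arise from ungrouped samples without ties. Given a table, divide the line into $m$ intervals. In the $j$th place $a_{1j}$ observations from the first population, then $a_{2j}$ from the second, and so on. If the ordering is imposed only at the ends of the intervals, the likelihood is maximized by giving mass $\hat p_{ij}/a_{ij}$ to each observation in cell $(i,j)$. Because of the order of placement, these distributions satisfy the ordering everywhere. Thus the problem of Brunk, Franck, Hanson and Hogg has no general solution by radicals for three or more samples.

**Other Orderings**

Suppose that some population has two neighbors in the Hasse diagram of the ordering. Tie it to one neighbor at odd $j$ and to the other at even $j$, leaving all other constraints strict. The remaining populations give paths parallel to $g$. The 3-connected component is therefore that of (5.1) for $k=3$, and there is no general solution by radicals once $m\ge5$.

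**Theorem 5.3:**

For any partial ordering and any table of positive integers, $\mathbb Q(\hat p)$ is totally real. Conversely, every totally real number field $K\subset\mathbb R$ equals $\mathbb Q(\hat p)$ for some table of positive integers under a tree ordering, with $k$ and $m$ depending on $K$.

**Proof:**

The first assertion follows from Theorem 2.1. For the second, take $m$ from Theorem 4.2. Introduce one treatment for each pair $0\le v<w\le m$ with $w-v\ge2$ and $(v,w)\ne(0,m)$. Tie it to the control at every $j\le v$ and every $j\ge w$, and nowhere between. A small perturbation of equal distributions shows that this is a pattern.

After parallel edges are merged and vertices of degree two are suppressed, its graph is the complete graph on $\{0,\dots,m\}$. Each weight is the sum of the counts in its own set of cells. This rational linear map from tables to weights is surjective, so it carries the open cone of Theorem 5.1 onto an open set.

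By Theorem 4.2, that set contains rational weights whose increasing solution $h$ generates $K$. Choose a rational table in the cone with these weights, and clear denominators. The estimated distribution function of the control is then $h$. Every other estimated probability is a rational multiple of a difference $h(w)-h(v)$, because edges in series carry equal flows. Hence $\mathbb Q(\hat p)=K$. ||
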